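# Lower Bounds for Spike-and-Slab Posterior Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kumar, Sarkar, Tian and Zhu [KSTZ25] sample the spike-and-slab posterior in polynomial time, at every signal-to-noise ratio (SNR), from $O(k_\star^3\log^3\frac d\delta)$ Gaussian measurements. Here $k_\star=k+\log\frac1\delta$, where $k$ is the expected sparsity and $\delta$ the failure probability. Sparse recovery needs only $O(k_\star\log d)$ measurements. We show that sampling cannot match this. Our lower bounds hold against all polynomial-time algorithms, for i.i.d. Gaussian designs and data drawn from the model.

For the standard Gaussian slab, the optimal exponent of $k_\star$ is exactly $3$: $O(k_\star^3\log^3 d)$ measurements suffice, and $k_\star^{3-\gamma}$ do not unless $\mathsf{NP}\subseteq\mathsf{BPP}$. This bound is driven by small $\delta$. Our second bound holds at constant $\delta$. Under the partite planted clique conjecture, slabs of sharply concentrated magnitude, such as $\mathrm{Unif}\{\pm1\}$, require $k\log^{3/2-o(1)}d$ measurements.

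## 1 Introduction

In Bayesian sparse linear regression, we are given $X\in\mathbb R^{n\times d}$ and

$$y=X\theta^\star+\xi,\qquad \xi\sim\mathcal N(0,\sigma^2I_n),\qquad \theta^\star\sim\pi:=\big((1-q)\delta_0+q\mu\big)^{\otimes d},\tag{1}$$

and we must draw from the posterior $\pi(\cdot\mid X,y)$. The law $\pi$ is the *spike-and-slab* prior [MB88], with slab $\mu$ and expected sparsity $k:=qd$.

Fix a failure probability $\delta$ and write $k_\star:=k+\log\frac1\delta$. Except with probability $\delta$, the signal is $O(k_\star)$-sparse. Sparse recovery therefore succeeds once $X$ has the restricted isometry property (RIP) at this sparsity with a small constant. A Gaussian matrix has that property with $n=O(k_\star\log d)$ rows.

Known samplers ask for more. The sampler of [KSTZ25], for $\mu=\mathcal N(0,1)$ and any $\sigma$, needs RIP constant $O(1/(k_\star\log\frac d\delta))$, which takes $O(k_\star^3\log^3\frac d\delta)$ Gaussian rows. Its authors asked how far $n$ can be reduced, and which other slabs can be handled. Later work improved the dependence on $k$ [KSTZ26, LXC26], and [KSTZ26] asks whether the gap to sparse recovery can be closed. We study this from the side of lower bounds.

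> *Can spike-and-slab posteriors be sampled in polynomial time, at every SNR, from the $O(k_\star\log d)$ measurements that suffice for sparse recovery?*

### 1.1 Our results

We give two negative answers. In both, $X$ has i.i.d. $\mathcal N(0,\frac1n)$ entries.

**Gaussian prior.** Our first result determines the exponent of $k_\star$ in the setting of [KSTZ25].

**Theorem 1** (informal, see Theorems 3 and 4, Corollary 1). *Let $\mu=\mathcal N(0,1)$, and consider samplers that work for every $\sigma$ in time $\mathrm{poly}(d,\log\frac1\delta,\log\frac1{\min(1,\sigma)})$.*

1. *RIP constant $O(1/(k_\star\log d))$ suffices, and hence so does $n=O(k_\star^3\log^3d)$.*
2. *For any fixed $\gamma\in(0,1)$, neither RIP constant $k_\star^{-1+\gamma}$ nor $n=k_\star^{3-\gamma}$ suffices, even for $d=\mathrm{poly}(k_\star)$, unless $\mathsf{NP}\subseteq\mathsf{BPP}$.*

So the $\delta$ inside the logarithms of [KSTZ25] can be removed, and then neither exponent can be improved. It also follows that a measurement bound of the form $k_\star\log^a\frac d\delta$ must have $a\ge2$. The hard instances have $\log\frac1\delta\gtrsim k$ and very small $\sigma$. The theorem does not say that $k^3$ measurements are needed at constant $\delta$, which is false by [KSTZ26].

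**Peaked priors.** Our second result concerns typical data at moderate SNR.

**Theorem 2** (informal, see Theorem 5). *Assume the partite planted clique conjecture. Let $\mu=\mathrm{Unif}\{\pm1\}$ and $k=d^\gamma$ for a fixed $\gamma\in(0,1)$. There are*
$$n=\Theta\Big(\frac{k\log^{3/2}d}{\sqrt{\log\log d}}\Big)\quad\text{and}\quad\sigma=\Theta\Big(\frac1{\sqrt{\log d}}\Big)$$
*at which no polynomial-time algorithm is within total variation $\frac1{10}$ of the posterior with probability $\frac9{10}$.*

Here $X$ has RIP constant $(\log d)^{-1/4+o(1)}$, so no constant RIP parameter is enough for general slabs. The same bound on $n$ holds for the shifted Gaussian slab $\mathcal N(\sqrt{\log d},1)$. For each $\alpha\in(0,\frac12)$, the fixed density proportional to $(1-x^2)^{\alpha-1}$ on $(-1,1)$ needs $k(\log d)^{(3-\alpha)/2-o(1)}$ measurements.

For $\mu=\mathcal N(0,1)$ at moderate SNR, we obtain $k\log^{3/2-o(1)}d$ when $\delta=e^{-k}$ (Corollary 2). We prove no lower bound for this slab at constant $\delta$.

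### 1.2 Overview of approach

**Spending the failure probability.** A sampler that fails with probability $e^{-\Lambda}$ must also work on most draws from any law within KL divergence $\Lambda/50$ of the model. We spend this budget on $m=\Lambda^{\Theta(\gamma)}$ coordinates. Ignoring factors of $\mathrm{poly}(m)$, we take $\log\frac1\sigma\approx\Lambda$ and put these coordinates at the inclusion threshold, where $(\theta_i/\sigma)^2\approx\Lambda$. We also correlate their columns by $\sqrt{\Lambda/n}$ along the edges of a graph. The resulting interactions have strength $\Lambda^{3/2}/\sqrt n$. When $n\ll\Lambda^3$, they force the posterior support to be a maximum independent set.

**A narrow hard window.** For Theorem 2, rescale $X$ to have unit-variance entries. Message passing recovers a $\pm1$ signal from $2(\sigma^2+k)\log\frac dk$ measurements [Tak24]. The information-theoretic threshold is $2k\log\frac dk/\log(1+k/\sigma^2)$ (see [RXZ21] for binary signals). When $\beta:=k/\sigma^2$ is small, both are far above $k\log d$, and they differ by a factor $1+\Theta(\beta)$. We show that inside this window a posterior sample correlates with $\theta^\star$, while no efficient estimator does.

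**Embedding a clique.** Given $y$, the design carries a linear observation of $\theta^\star$ and a negative covariance spike along $\theta^\star$. Our reduction samples the linear observation first, which costs nothing in the leading constant. It then draws many candidate signals consistent with that observation, and lets the unknown clique select among them. The graph supplies a noisy copy of $(\theta^\star-m)(\theta^\star-m)^\top$, where $m$ is the mean of the candidates.

To remove $m$ we need further linear observations, and these change $m$ again. We break the circle with a sequence of geometrically weaker observations whose noise forms a martingale. We also need a more efficient way to turn bits into Gaussians, since the usual one loses a factor $\sqrt{\log d}$, which would close the window.

### 1.3 Related work

**Samplers.** For the Gaussian slab, [KSTZ26] needs $O(k_\star^{3/2}\log^2\frac d\delta+k_\star\log^3\frac d\delta)$ measurements. The diffusion sampler of [LXC26] needs $O(k_\star\log^4\frac d{\delta\sigma})$ for $\sigma<1$. Its runtime is polynomial in $\frac1\delta$ and $\frac1\sigma$, so Theorem 1 does not apply to it. A faster preprocessing step for [KSTZ25] appears in [CLTZ26].

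**Hardness of posterior sampling.** A specific Markov chain is shown to mix slowly in [YWJ16]. The intractability results of [GJP+24, BH24] use specially constructed priors or measurement operators. We know of no earlier lower bound for (1) with Gaussian $X$ and $n\gg k\log d$.

**Hardness of sparse regression.** For i.i.d. Gaussian designs, evidence of hardness comes from overlap gaps [GZ22] and low-degree polynomials [BEH+22]. The reductions we know of produce mixtures of regressions or corrupted data [BB20], or non-isotropic designs [KKMR24, BDT24, GVV24]. The link between negative spikes and regression comes from [BB20, KKMR24, BDT24]. From [BBH18, BBH19, BB20] we also take three tools: Gaussian cloning, planting the diagonal, and applying a linear map and then adding noise to restore independence.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\varphi$ for the standard normal density. A *standard Gaussian* vector or matrix has i.i.d. $\mathcal N(0,1)$ entries. "With high probability" (w.h.p.) means with probability $1-o(1)$. A matrix $X$ is $(\epsilon,s)$-RIP if $\big|\|Xv\|^2-\|v\|^2\big|\le\epsilon\|v\|^2$ for all $s$-sparse $v$.

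Algorithms are randomized. As is customary, we describe reductions in exact arithmetic, with polynomially many bits of precision understood. Like [KSTZ25], we assume that one-dimensional integration and sampling involving $\mu$ are efficient. We assume $\mu(\{0\})=0$.

### 2.2 Posterior sampling and planted clique

**Model 1.** The matrix $X$ has i.i.d. $\mathcal N(0,\frac1n)$ entries, and $y$ is generated by (1), with $X,\theta^\star,\xi$ independent.

Our lower bounds apply to the following weak guarantee.

**Definition 1.** A *$\delta$-sampler* is an algorithm whose output law is within total variation $\frac1{10}$ of $\pi(\cdot\mid X,y)$, with probability at least $1-\delta$ over $(X,y)$.

**Assumption 1** (Partite planted clique, cf. Conjecture 2.3, [BB20]). Split $N_0$ vertices into $K=o(\sqrt{N_0})$ known parts of equal size. No polynomial-time test distinguishes $\mathcal G(N_0,\frac12)$ from the same graph with a clique planted on one uniform vertex of each part, with the two error probabilities summing to at most $\frac12$ as $N_0\to\infty$.

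We use this with $K$ within a polylogarithmic factor of $\sqrt{N_0}$.

### 2.3 Probability tools

**Fact 1** (Change of measure). *For laws $P,Q$ and an event $\mathcal E$, we have $Q(\mathcal E)\le\frac{D_{\rm KL}(Q\|P)+\log2}{\log(1/P(\mathcal E))}$.*

**Fact 2** (Theorem 9.2, [FR13]). *In Model 1, $X$ is $(\epsilon,s)$-RIP with probability at least $1-\delta$ if $n\ge C\epsilon^{-2}(s\log d+\log\frac1\delta)$.*

**Fact 3** (Corollary 3.12 and Remark 3.13, [BvH16]). *Let $B\in\mathbb R^{b\times b}$ have independent centered entries, bounded by $1$ and of variance at most $v$. Then $\mathbb P[\|B\|\ge C\sqrt{bv}+x]\le2be^{-x^2/C}$ for all $x\ge0$.*

**Fact 4** (Tusnády's inequality, [BM89]). *Under the monotone coupling of a sum $x$ of $R$ fair signs with $Z\sim\mathcal N(0,1)$, we have $|x-\sqrt RZ|\le2+Z^2/4$.*

## 3 A cubic lower bound with Gaussian prior

In this section $\mu=\mathcal N(0,1)$. Fix $\gamma\in(0,1)$, and let $k,n,d$ be efficiently computable functions of an integer $\Lambda$ with

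$$1\le k\le\Lambda/100,\qquad \Lambda\le n\le\Lambda^{3-\gamma},\qquad n\le d\le\mathrm{poly}(\Lambda).\tag{2}$$

Section 3.1 encodes a graph in a tilt of Model 1. Section 3.2 computes the posterior on the tilted data, and Section 3.3 concludes.

### 3.1 Tilting the model

Let $H$ be a graph on $[m]$ with adjacency matrix $A$, and let $e(S)$ count the edges inside $S$. Asymptotics are as $m\to\infty$. Set

$$\Lambda:=m^{\lceil20/\gamma\rceil},\quad \lambda:=\frac\Lambda{m^3},\quad \sigma:=\frac{1-q}qe^{-\lambda},\quad \epsilon:=\frac1{m^5}\sqrt{\frac\Lambda n},\quad a^2:=\frac{2\lambda}{1-\epsilon},$$

and $G_0:=I_m+\epsilon A$. By (2),

$$\epsilon\le m^{-5},\qquad a^2\epsilon\ge 2m^{-8}\Lambda^{\gamma/2}\ge m^2.\tag{3}$$

Let $P$ be the law of $(\theta^\star,X,\xi)$ in Model 1. Write $X_0$ for the first $m$ columns of $X$, and $\Pi$ for the projection onto their span. Define a law $Q$ as follows.

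1. Draw $\theta^\star_{[m]}\sim\mathcal N(\sigma aG_0^{-1}\mathbf 1,\ \sigma^2\Lambda^{-2}I_m)$, and set the other coordinates to zero.
2. Independently, draw the rows of $X_0$ from $\mathcal N(0,G_0/n)$, and the other columns as in Model 1.
3. Draw $\xi\sim\mathcal N\big(0,\ \sigma^2(\Lambda^{-2}\Pi+I_n-\Pi)\big)$.

**Lemma 1.** $D_{\rm KL}(Q\|P)\le2k+o(\Lambda)$.

*Proof.* We use the chain rule. The support of $\theta^\star$ costs $\log\frac1{q^m(1-q)^{d-m}}\le m\log d+2k$. Its values cost at most $m\log\frac\Lambda\sigma+o(1)\le m\lambda+m\log\Lambda+o(1)$. Since $\operatorname{tr}A=0$, the design costs $-\frac n2\log\det G_0\le n\epsilon^2m^2=\Lambda/m^8$. The noise costs at most $m\log\Lambda$. Every term other than $2k$ is $o(\Lambda)$. ∎

### 3.2 The posterior on tilted data

In the next two lemmas the data come from $Q$, while the posterior is that of Model 1.

**Lemma 2.** *W.h.p. under $Q$, the posterior conditioned on $\operatorname{supp}(\theta)\subseteq[m]$ gives mass $1-o(1)$ to supports that are maximum independent sets of $H$.*

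*Proof.* Let $G:=X_0^\top X_0$ and $b:=X_0^\top y/\sigma$, and let $G_S$ be the principal submatrix on $S$. Gaussian integration shows that the posterior probability of support $S\subseteq[m]$ is proportional to $W(S)$, where

$$\log W(S)=-\lambda|S|-\tfrac12\log\det(G_S+\sigma^2I)+\tfrac12b_S^\top(G_S+\sigma^2I)^{-1}b_S.$$

W.h.p., $\|G-G_0\|\le m/\sqrt n$ and $\|b-aGG_0^{-1}\mathbf 1\|=O(\sqrt m/\Lambda)$. On this event the log-determinant is $O(m)$. Expanding $(I+\epsilon A_S)^{-1}$ to first order gives, uniformly in $S$,

$$\frac{b_S^\top(G_S+\sigma^2I)^{-1}b_S}{a^2}=|S|-2\epsilon\,e(S)+O\Big(\epsilon^2m^3+\frac{m^2}{\sqrt n}+\frac m{a\Lambda}+m\sigma^2\Big).$$

Each error term is $o(\epsilon)$. For the first and third this follows from (3). The second equals $\epsilon m^7/\sqrt\Lambda$, and the last is exponentially small. Since $\frac{a^2}2-\lambda=\frac{a^2\epsilon}2$, we get

$$\log W(S)=a^2\epsilon\Big(\frac{|S|}2-e(S)+o(1)\Big).$$

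Let $\alpha(H)$ be the independence number. Deleting one endpoint of each edge shows $|S|\le\alpha(H)+e(S)$. Hence $\frac{|S|}2-e(S)$ equals $\frac{\alpha(H)}2$ on maximum independent sets, and is at most $\frac{\alpha(H)-1}2$ on all other sets. By (3), the other sets have total relative weight at most $2^me^{-m^2/3}$. ∎

**Lemma 3.** *W.h.p. under $Q$, the posterior gives mass $1-o(1)$ to $\operatorname{supp}(\theta)\subseteq[m]$.*

*Proof.* W.h.p., $\|\Pi y\|^2/\sigma^2=O(m\lambda)$ and $\|(I-\Pi)y\|^2/\sigma^2\le n-m+\sqrt{mn}$. Then $\|y\|^2/\sigma^2\le(n-m)(1+\zeta)$ for some $\zeta\in(0,1]$ with
$$n\zeta^2=O(m^2\lambda^2/n+m)=o(\lambda).$$
Condition on such a pair $(X_0,y)$.

Let $f(u)$ be the density at $y$ of $X_0\theta_{[m]}+\mathcal N(0,(1+u)\sigma^2I)$, where $\theta_{[m]}$ follows the prior. At $u=0$ this is a mixture of centered Gaussians. Each component has covariance $\succeq\sigma^2I$, with at least $n-m$ eigenvalues equal to $\sigma^2$. Comparing component by component,

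$$\frac{f(u)}{f(0)}\le\exp\Big(\frac{n-m}2\Big[\frac{(1+\zeta)u}{1+u}-\log(1+u)\Big]\Big).$$

The right side is largest at $u=\zeta$, where it is at most $e^{n\zeta^2/4}=e^{o(\lambda)}$. For $u\ge100$ it is at most $e^{-n}$.

Let $\theta_{\rm out}$ denote the coordinates outside $[m]$. Their columns are independent of $(X_0,y)$ under $Q$. Averaging over these columns, the expected posterior odds of $\theta_{\rm out}\ne0$ against $\theta_{\rm out}=0$ are

$$\sum_{\emptyset\ne T\subseteq[d]\setminus[m]}\Big(\frac q{1-q}\Big)^{|T|}\ \mathbb E_{\theta_T\sim\mathcal N(0,I)}\frac{f(u)}{f(0)},\qquad u=\frac{\|\theta_T\|^2}{n\sigma^2}.$$

The event $u<100$ has probability at most $(10\sigma\sqrt n)^{|T|}$. So the sum is at most
$$e^{o(\lambda)}\big((1+10\sqrt ne^{-\lambda})^d-1\big)+e^{-n}(1-q)^{-d}.$$
This is $o(1)$, because $\lambda\gg\log d$ and $(1-q)^{-d}\le e^{2k}\le e^{n/50}$. Markov's inequality finishes the proof. ∎

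### 3.3 Proof of Theorem 3

**Theorem 3.** *Let $\mu=\mathcal N(0,1)$ and assume (2). If Model 1 has an $e^{-\Lambda}$-sampler that accepts any $\sigma\in(0,1)$ and runs in time $\mathrm{poly}(d,\log\frac1\sigma)$, then $\mathsf{NP}\subseteq\mathsf{BPP}$.*

*Proof.* Given $H$, draw $(X,y)$ from $Q$, run the sampler, and return the support of its output. This takes $\mathrm{poly}(m)$ time, as $\log\frac1\sigma\le\Lambda$. The inputs on which the sampler has error above $\frac1{10}$ have $P$-probability at most $e^{-\Lambda}$. By Fact 1 and Lemma 1, they have $Q$-probability at most $\frac1{50}+o(1)$. By Lemmas 2 and 3, we return a maximum independent set with probability at least $0.88-o(1)$. ∎

**Corollary 1.** *Fix $C>0$ and $\gamma\in(0,1)$, and let $\mu=\mathcal N(0,1)$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no algorithm running in time $\mathrm{poly}(d,\log\frac1\delta,\log\frac1\sigma)$ is a $\delta$-sampler for all $\delta,\sigma\in(0,1)$ and every fixed $(k_\star^{-1+\gamma},Ck_\star)$-RIP design.*

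*Proof.* Take $n=\lfloor\Lambda^{3-\gamma}\rfloor$ in (2), and $\delta=\frac12e^{-\Lambda}$. By Fact 2, $O(\Lambda^{3-2\gamma}\log d)$ rows give the stated RIP with probability $1-\delta$. The algorithm is then an $e^{-\Lambda}$-sampler for Model 1. ∎

Both exponents are attained, by a variant of the centered rejection sampler of [KSTZ25]. The proof is in Appendix A.

**Theorem 4.** *There are constants $c,C>0$ such that the following holds for every slab $\mu$, every $\sigma>0$ and every $\delta\in(0,\frac12)$. If $X$ is $(\frac c{k_\star\log d},Ck_\star)$-RIP, we can sample within total variation $\delta$ of the posterior, with probability at least $1-\delta$ over $(\theta^\star,\xi)$. The runtime is $\mathrm{poly}(n,d,\log\frac1\delta,\log(2+\|y\|/\sigma))$. In particular, $n=O(k_\star^3\log^3d)$ suffices in Model 1.*

## 4 A lower bound at constant failure probability

In this section $k=d^\gamma$ for a fixed $\gamma\in(0,1)$, $L:=\log\frac dk$, and $d\to\infty$. We multiply $(X,y)$ by $\sqrt n$, so that $X$ is standard Gaussian, and write $\sigma^2$ for the rescaled noise variance. The slab may depend on $d$.

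**Definition 2.** A slab $\mu$ is *$(w,\rho)$-peaked* if $\mu(1-w\le|x|\le1)\ge\rho$ and $\int_{|x|>1}x^2\,d\mu\le L^{-5}$.

Rescaling $\mu$ only rescales $\sigma$, so the location of the peak is immaterial. We fix a $(w,\rho)$-peaked slab with

$$w\ge25\sqrt{\log L/L},\qquad w/\rho=o(L^{-1/4}),\tag{4}$$

and set

$$\beta:=\frac{100w}\rho,\quad \sigma^2:=\frac k\beta,\quad \bar s^2:=\sigma^2+k\int x^2d\mu,\quad n:=\lfloor2(1-w)L\bar s^2\rfloor.\tag{5}$$

Then $n=\Theta(\rho kL/w)$. For large $d$, (4) gives $\rho\ge L^{-1/4}$ and $w\rho L\ge L^{1/4}$.

Let $r:=\|\theta^\star\|^2$. We apply Chebyshev's inequality to the coordinates of magnitude at most $1$, and Markov's inequality to the rest. This shows that w.h.p.

$$\rho k/3\le r\le2k,\qquad |\sigma^2+r-\bar s^2|\le L^{-4}\bar s^2.\tag{6}$$

Call a vector $\theta$ *correlated* if $\|\theta\|^2\le2k$ and $\langle\theta,\theta^\star\rangle\ge k/L$. Section 4.1 shows that posterior samples are correlated. Sections 4.2 and 4.3 show that finding a correlated vector breaks Assumption 1.

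### 4.1 Posterior samples are correlated

**Proposition 1.** *A sample $\theta\sim\pi(\cdot\mid X,y)$ is correlated w.h.p.*

*Proof.* The sample has marginal law $\pi$, so $\|\theta\|^2\le2k$ w.h.p. The posterior mass of $\{\langle\theta,\theta^\star\rangle<k/L\}$ is $\mathcal I/p(y\mid X)$, where
$$\mathcal I:=\int_{\langle\theta,\theta^\star\rangle<k/L}p(y\mid X,\theta)\,\pi(d\theta).$$
We compare both terms to $\Phi:=(2\pi e\bar s^2)^{-n/2}$.

*The numerator.* Condition on $(\theta^\star,X\theta^\star,y)$. W.h.p., $\|y\|^2\ge n\bar s^2(1-2L^{-4})$ and $0\le\langle y,X\theta^\star\rangle\le2nr$. Write $\theta=\kappa\theta^\star+\theta_\perp$ with $\theta_\perp\perp\theta^\star$. The vector $X\theta_\perp$ is an independent isotropic Gaussian. So the conditional mean of $p(y\mid X,\theta)$ is a centered isotropic Gaussian density at $y-\kappa X\theta^\star$. Whatever its variance, this is at most $(2\pi e\|y-\kappa X\theta^\star\|^2/n)^{-n/2}$.

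If $\kappa r<k/L$, then $\|y-\kappa X\theta^\star\|^2\ge\|y\|^2-4nk/L$. Since $nk/(L\bar s^2)\le2k$ and $nL^{-4}\le k$, the conditional mean of $\mathcal I$ is at most $\Phi e^{O(k)}$. By Markov's inequality, $\mathcal I\le\Phi e^{O(k)}$ w.h.p.

*The denominator.* Let $j:=\lceil\rho k/2\rceil$ and $x:=j(1-2w)/\bar s^2=(50+o(1))w$. Let $s_1^2:=\bar s^2(1-x+2L^{-4})$. Define $\tilde p(\cdot\mid X)$ as the uniform mixture of $\mathcal N(Xv,s_1^2I)$ over all $v\in\{0,\pm1\}^d$ with $j$ nonzero entries. There are at most $(2ed/j)^j\le e^{j(L+\log L)}$ such vectors. Since $\tilde p$ is a probability density,

$$\mathbb P\big[p(y\mid X)\le e^{-k}\tilde p(y\mid X)\big]\le e^{-k}.\tag{7}$$

W.h.p., $\theta^\star$ has $j$ entries with magnitude in $[1-w,1]$. Let $v$ record their signs. Then $\|\theta^\star-v\|^2\le r-j(1-2w)$, so by (6), $\|y-Xv\|^2\le ns_1^2$ w.h.p. Keeping only this component,

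$$\begin{aligned}\log\frac{\tilde p(y\mid X)}\Phi&\ge\frac n2\Big(x+\frac{x^2}2\Big)-j(L+\log L)-O(k)\\&\ge jL\Big[(1-3w)\Big(1+\frac x2\Big)-1-\frac{\log L}L\Big]-O(k)\ \ge\ 20wjL\ \ge\ 10kL^{1/4}.\end{aligned}$$

With (7), this gives $\mathcal I/p(y\mid X)\le\exp(O(k)-10kL^{1/4})=o(1)$ w.h.p. ∎

### 4.2 Side information

We now define side information about $\theta^\star$ under which the posterior is an explicit product measure. Let $p:=L^{-3}$, and let $t$ be the least odd integer with $t^2\ge6\log d$. For a large constant $C_0$, choose integers $K$ and $b$, with $4\mid b$, such that

$$N:=Kb=(2+o(1))\frac kp,\qquad K=(C_0+o(1))\beta t\sqrt N.\tag{8}$$

Note that $n\le N\le d$. Set $\nu:=\sigma^2/(12\sqrt N)$, so that $\nu^2=\Theta(kp/\beta^2)$.

**Stage 0.** Let $a:=\sqrt{(2-w)L}$, and observe $h=a\theta^\star+\mathcal N(0,I_d)$. Call a pair $(u,h_i)$ *tame* if $|u|\le1$ and $|h_i-au|\le\sqrt{10\log L}$. Treat each coordinate independently, as follows.

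- If $\theta^\star_i\ne0$ and $(\theta^\star_i,h_i)$ is tame, give $i$ the *mark* $u_i:=\theta_i^\star$.
- If $\theta^\star_i\ne0$ and the pair is not tame, *disclose* $\theta_i^\star$.
- If $\theta_i^\star=0$, give $i$ a mark in $du$ with probability
$$\frac{1-p}p\cdot\frac q{1-q}\cdot\frac{\varphi(h_i-au)}{\varphi(h_i)}\,\mathbb 1\{(u,h_i)\text{ tame}\}\,\mu(du),$$
and otherwise leave it unmarked.

The last step is well defined. For a tame pair, (4) bounds the density ratio by $e^{(a+\sqrt{10\log L})^2/2}\le e^{(1-w/4)L}$. As $q=e^{-L}$, the total probability is at most $2L^3e^{-wL/4}<1$.

Let $\mathcal F_0$ consist of $h$, the marks and the disclosed values. By Bayes' rule, given $\mathcal F_0$, each marked coordinate independently equals $u_i$ with probability $p$ and is zero otherwise. All other coordinates are known.

The expected number of marks is at most $k/p$, and the disclosed values have expected squared norm at most $3kL^{-5}$. So w.h.p. at most $N$ coordinates are marked or disclosed, and the disclosed values have squared norm at most $kp$. We abort otherwise. Pad these coordinates to a set $J\supseteq\operatorname{supp}(\theta^\star)$ of size exactly $N$.

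**Stages $\ell=1,\dots,T$.** Let $T:=\lceil\log_2N\rceil$ and $\tau_\ell:=2^{-\ell}L^{-1/4}$. At stage $\ell$, observe
$$g_\ell=\tau_\ell\theta_J^\star+z_\ell,\qquad g'_\ell=\tau_\ell\theta^\star_J+z_\ell',$$
with fresh standard Gaussian $z_\ell,z_\ell'$. The log-odds of a marked, undisclosed coordinate $i$ change by
$$\Xi_{\ell i}:=\tau_\ell u_i(g_{\ell i}+g'_{\ell i})-\tau_\ell^2u_i^2.$$
If $|\Xi_{\ell i}|>\sqrt{\tau_\ell}$, disclose $\theta_i^\star$.

Let $\mathcal F_\ell$ be the information after stage $\ell$. The posterior given $\mathcal F_\ell$ is still an explicit product. Because $\sum_\ell\sqrt{\tau_\ell}=o(1)$, each undisclosed coordinate is nonzero with posterior probability at most $2p$. Define

$$m_\ell:=\mathbb E[\theta_J^\star\mid\mathcal F_\ell],\qquad m_{-1}:=0,\qquad x_\ell:=\frac{m_{\ell-1}-m_{\ell-2}}{\tau_\ell},\qquad m:=m_{T-1}=\sum_{\ell=1}^T\tau_\ell x_\ell.$$

Each $x_\ell$ is determined before $z_\ell$ and $z_\ell'$ are drawn.

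**Lemma 4.** *W.h.p., $\sum_{\ell=1}^Tx_\ell x_\ell^\top\preceq\nu^2I$, $\|m\|^2=O(kp)$, and $\|m_T-m\|^2=O(kp/N^2)$.*

*Proof.* Condition on $\mathcal F_0$. We have $\|m_0\|^2\le kp+Np^2=O(kp)$, so $\|x_1\|^2=O(kp\sqrt L)$.

At stage $\ell$, a coordinate is disclosed with probability $e^{-\Omega(1/\tau_\ell)}$, and then its mean moves by at most $1$. Otherwise its mean moves by at most $2p|\Xi_{\ell i}|$. Since $p\ge\tau_\ell^{12}$, the move has fourth moment $O(p^4\tau_\ell^4)$. Thus every entry of $x_2,\dots,x_{T+1}$ has fourth moment $O(p^4)$.

Let $\Gamma$ be the Gram matrix of these $T$ vectors. They are martingale differences, so $\mathbb E\Gamma$ is diagonal, with entries $O(Np^2)=O(kp)$. Different coordinates are independent, so $\mathbb E\|\Gamma-\mathbb E\Gamma\|_{\rm F}^2=O(T^2Np^4)=o(k^2p^2)$. Hence w.h.p.
$$\Big\|\sum_{\ell=2}^{T+1}x_\ell x_\ell^\top\Big\|=\|\Gamma\|=O(kp).$$
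The first claim follows because $\beta=o(L^{-1/4})$ gives $kp\sqrt L=o(\nu^2)$. The others follow from $\|m\|\le\|m_0\|+\sum_{\ell\ge2}\tau_\ell\|x_\ell\|$ and $m_T-m=\tau_{T+1}x_{T+1}$. ∎

### 4.3 From planted clique to regression

We start from a graph with $K$ parts and $N_0:=Nt/4$ vertices. By (8), $K^2/N_0=O(\beta^2t)=o(1)$, so Assumption 1 applies. The first step is proved in Appendix B.

**Lemma 5.** *In polynomial time we can map this graph to a matrix $A\in\mathbb R^{N\times N}$ and a graph $G'$ on $Nt$ vertices. The vertices of $G'$ form $N$ cells of size $t$, arranged in $K$ parts of $b$ cells, and the following hold.*

1. *In the null case, $G'\sim\mathcal G(Nt,\frac12)$.*
2. *In the planted case, $G'$ is such a graph with a clique added on one vertex per part. Let $S\subseteq[N]$ be the cells meeting the clique. Then $(S,A)$ is within total variation $o(1)$ of $(S,\eta\mathbf 1_S\mathbf 1_S^\top+W)$, where $\eta=\Theta(1/t)$ and $W$ is an independent standard Gaussian matrix.*

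Until the final test we consider the planted case, and assume $A$ has exactly this form.

**Defining the signal.** The reduction generates $\mathcal F_T$ from a signal of its own, which it then discards. It splits $J$ into $K$ groups of $b$ coordinates. For each cell $c$ of part $j$, it draws an independent candidate $v_c$ from the posterior of group $j$ given $\mathcal F_T$. Let $M\in\mathbb R^{J\times N}$ be the block-diagonal matrix whose column $c$ equals $v_c-m$ on group $j$.

Now *define* $\theta^\star$ to be zero off $J$, and to consist of the candidates $(v_c)_{c\in S}$ on $J$. The reduction does not know this vector. It is a posterior draw given $\mathcal F_T$, so $(\theta^\star,\mathcal F_T)$ has exactly the joint law of Section 4.2. Moreover,

$$\theta_J^\star-m=M\mathbf 1_S.\tag{9}$$

Given $\mathcal F_T$, each block of $M$ has independent entries of variance at most $2p$, within $1$ of their means. The mean of a block has norm at most $\sqrt b\|m_T-m\|$, which is $o(1)$ by Lemma 4. Since $bp=d^{\Omega(1)}$, Fact 3 and a union bound give, w.h.p.,

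$$\|M\|^2=O(bp)=O(k/K).\tag{10}$$

By (8), this implies $\|M\|^2\le\eta\nu$ once $C_0$ is large enough.

**Lemma 6.** *The reduction can compute a matrix $Y$ that w.h.p. equals $\theta_J^\star\theta_J^{\star\top}+\sqrt3\,\nu W'$, where $W'$ is standard Gaussian and independent of $(\theta^\star,\mathcal F_0)$.*

*Proof.* Let $V:=\sum_{\ell\le T}x_\ell x_\ell^\top$. Replace $x_\ell$ by zero from the first index at which the partial sum would fail to be $\preceq\nu^2I$. This keeps $x_\ell$ measurable with respect to $\mathcal F_{\ell-1}$, and w.h.p. changes nothing, by Lemma 4. With a fresh standard Gaussian matrix $E$, compute
$$Y_1:=\sum_\ell x_\ell g_\ell^\top+(\nu^2I-V)^{1/2}E.$$
W.h.p. this equals $m\theta_J^{\star\top}+W_1$, where $W_1:=\sum_\ell x_\ell z_\ell^\top+(\nu^2I-V)^{1/2}E$. Define $Y_2$ and $W_2$ in the same way from the $g_\ell'$ and a fresh $E'$.

For fixed matrices $\Theta,\Theta'$, the partial products of
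$$\exp\Big(\mathrm i\,x_\ell^\top\Theta z_\ell+\mathrm i\,x_\ell^\top\Theta'z_\ell'+\tfrac12\|\Theta^\top x_\ell\|^2+\tfrac12\|\Theta'^\top x_\ell\|^2\Big)$$
form a bounded martingale with mean $1$, for the filtration generated by $\theta^\star$ and $\mathcal F_\ell$. Integrating out $E$ and $E'$ first, we obtain
$$\mathbb E\big[e^{\mathrm i\langle\Theta,W_1\rangle+\mathrm i\langle\Theta',W_2\rangle}\mid\theta^\star,\mathcal F_0\big]=e^{-\nu^2(\|\Theta\|_{\rm F}^2+\|\Theta'\|_{\rm F}^2)/2}.$$
So $W_1/\nu$ and $W_2/\nu$ are independent standard Gaussian matrices, independent of $(\theta^\star,\mathcal F_0)$.

Next, by (9), $MAM^\top/\eta$ is $(\theta_J^\star-m)(\theta_J^\star-m)^\top$ plus Gaussian noise with known covariance $(MM^\top)^{\otimes2}/\eta^2$. W.h.p. this covariance is $\preceq\nu^2I$. Add independent noise of the complementary covariance, and call the result $Y_3$. Its noise has i.i.d. $\mathcal N(0,\nu^2)$ entries given $(S,M,\mathcal F_T,E,E')$. Finally, set
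$$Y:=Y_1+Y_2^\top+Y_3-mm^\top.$$
The signal terms sum to $\theta_J^\star\theta_J^{\star\top}$. ∎

**Lemma 7.** *Let $\hat r$ be $r$ rounded to a multiple of $1/n$. Given $\hat r$, the reduction can compute $(X,y)$ such that $(\theta^\star,X,y)$ is within total variation $o(1)$ of the model.*

*Proof.* Assume (6), and suppose first that $\hat r=r$. Let $s^2:=\sigma^2+r$ and $\Sigma:=I_d-\theta^\star\theta^{\star\top}/s^2$. By Gaussian conditioning, the model given $\theta^\star$ can be written as

$$y\sim\mathcal N(0,s^2I_n),\qquad X=\bar y\,\tilde h^\top+(I_n-\bar y\bar y^\top)\tilde Z,\qquad \bar y:=y/\|y\|.\tag{11}$$

Here, given $y$, we have $\tilde h\sim\mathcal N(a_1\theta^\star,\Sigma)$ with $a_1:=\|y\|/s^2$, and $\tilde Z$ is independent with i.i.d. $\mathcal N(0,\Sigma)$ rows.

We draw $y$ directly. By (5) and (6), $a_1\le a$ w.h.p. We take $\tilde h:=\frac{a_1}ah+\mathcal N(0,(1-a_1^2/a^2)I_d)$. This has the right mean, and covariance $I_d$ in place of $\Sigma$. The total variation cost is $O(r/s^2)=O(\beta)=o(1)$.

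Outside $J$, the columns of $\tilde Z$ are fresh standard Gaussians. For the columns in $J$, let $c\in(0,2/s^2]$ solve $c-c^2r/2=1/s^2$. Draw standard Gaussian $Z,E''\in\mathbb R^{n\times J}$, and set
$$\tilde Z_J:=\frac1{\sqrt2}\Big(Z-cZY+(I_n-3c^2\nu^2ZZ^\top)^{1/2}E''\Big).$$
W.h.p. $\|Z\|\le3\sqrt N$, so $3c^2\nu^2\|Z\|^2\le\frac34$ and the square root exists. By Lemma 6, w.h.p.
$$\tilde Z_J=\frac1{\sqrt2}\big(Z(I-c\theta_J^\star\theta_J^{\star\top})+W''\big),$$
where $W''$ is standard Gaussian and independent of $(Z,\theta^\star,\mathcal F_0)$. The rows of this matrix have covariance $I-(c-c^2r/2)\theta_J^\star\theta_J^{\star\top}$, as required. The law of $\tilde Z$ given $(\theta^\star,\mathcal F_0)$ depends only on $\theta^\star$, so $\tilde Z$ is independent of $h$ given $\theta^\star$. We output (11).

Using $\hat r$ in place of $r$ perturbs the parameters of the three Gaussian laws above. It changes each law by $O(n^{-1/2})$ in total variation. ∎

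**Proposition 2.** *Under Assumption 1, no polynomial-time algorithm given $(X,y)$ returns a correlated vector with probability at least $\frac34$.*

*Proof.* Suppose there is one. For each multiple $\hat r$ of $1/n$ in $[0,2k+1]$, build $(X,y)$ by Lemma 7 and run the algorithm to get $\hat\theta$. Put $z:=M^\top\hat\theta_J$ and $U:=\{c:z_c\ge k/(4LK)\}$. Let $\mathcal V$ be the set of vertices in the cells of $U$. Report "planted" if, for some $\hat r$, we have $|\mathcal V|\le KL^3$ and $\mathcal V$ spans at least $\frac12\binom{|\mathcal V|}2+K^{7/4}$ edges of $G'$.

By Hoeffding's inequality and a union bound, w.h.p. every set of at most $KL^3$ vertices in $\mathcal G(Nt,\frac12)$ has an edge count within $\frac12K^{7/4}$ of its mean. So the test errs with probability $o(1)$ in the null case.

In the planted case, consider the correct $\hat r$. With probability $\frac34-o(1)$, the vector $\hat\theta$ is correlated, and Lemma 4 and (10) hold. By (9),
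$$\sum_{c\in S}z_c=\langle\hat\theta_J,\theta_J^\star-m\rangle\ge\frac kL-O(k\sqrt p)\ge\frac k{2L},\qquad \|z\|^2=O(k^2/K).$$
The second bound gives $|U|=O(KL^2)$, so $|\mathcal V|\le KL^3$. The first gives $\sum_{c\in S\cap U}z_c\ge k/(4L)$, so $|S\cap U|=\Omega(K/L^2)$ by Cauchy–Schwarz.

Apply the edge count bound to the graph before planting, both on $\mathcal V$ and on its clique vertices. It shows that $\mathcal V$ has $\Omega(K^2/L^4)\gg K^{7/4}$ excess edges in $G'$. The two error probabilities sum to at most $\frac14+o(1)$, contradicting Assumption 1. ∎

### 4.4 Proof of Theorem 5

**Theorem 5.** *Let Assumption 1 hold, let $k=d^\gamma$, and let $\mu$ be $(w,\rho)$-peaked with (4). At the noise level and the measurement count $n=\Theta(\frac\rho w\,k\log d)$ in (5), there is no polynomial-time $\frac1{10}$-sampler.*

*Proof.* By Proposition 1, its output would be correlated with probability $\frac45-o(1)$. This contradicts Proposition 2. ∎

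The examples in Section 1.1 take $w=25\sqrt{\log L/L}$. For $\mathrm{Unif}\{\pm1\}$ we have $\rho=1$, and the noise variance in the scaling of Model 1 is $\sigma^2/n=\Theta(1/L)$. For $\mathcal N(\sqrt{\log d},1)$, divide by $\sqrt{\log d}+4\sqrt{\log L}$ and take $\rho=\frac12$. For the density proportional to $(1-x^2)^{\alpha-1}$ we have $\rho=\Theta(w^\alpha)$, and (4) holds when $\alpha<\frac12$.

**Corollary 2.** *Let Assumption 1 hold, $k=d^\gamma$ and $\mu=\mathcal N(0,1)$. In the scaling of Model 1, there is no $\mathrm{poly}(d)$-time $e^{-k}$-sampler for some $n=\Theta\big(k(\log d/\log\log d)^{3/2}\big)$ and $\sigma^2=\Theta(\log\log d/\log d)$.*

*Proof.* Divide the slab by $4\sqrt{\log L}$, and take $w$ as above. The band $B:=\{1-w\le|x|\le1\}$ then has $\mu(B)\ge L^{-9}$. For $\rho:=1/(900\log L)$, the slab $\mu':=(1-\rho)\mu+\rho\,\mu(\cdot\mid B)$ is $(w,\rho)$-peaked. Choose (5) for $\mu'$. By convexity, the model with slab $\mu'$ is within KL divergence $k\rho\log\frac1{\mu(B)}\le k/100$ of the model with slab $\mu$.

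Draw the data using $\mu'$, and form the posterior using $\mu$. The proof of Proposition 1 uses the agreement of the two slabs only in (7) and in the bound $\|\theta\|^2\le2k$. Under $\mu$, each of these fails with probability at most $e^{-k}$ (the second by a Chernoff bound), as does the sampler. By Fact 1, each of the three fails with probability at most $\frac1{100}+o(1)$ under $\mu'$. So the output is correlated with probability $0.87-o(1)$, contradicting Proposition 2 for $\mu'$. ∎

## A Proof of Theorem 4

Let $s=\Theta(k_\star)$ with a large constant, and let $\epsilon$ be the RIP constant. By Chernoff and union bounds, with probability at least $1-\delta^2/2$ the signal is $s$-sparse and
$$\max_{|S|\le2s}\|(X^\top\xi)_S\|^2=O(\sigma^2s\log d).$$

Run iterative hard thresholding [BD09] from zero, so that $\theta^{i+1}$ keeps the $s$ largest entries of $\theta^i+X^\top(y-X\theta^i)$ in magnitude. With $S:=\operatorname{supp}(\theta^{i+1})\cup\operatorname{supp}(\theta^\star)$, RIP gives
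$$\|\theta^{i+1}-\theta^\star\|\le2\epsilon\|\theta^i-\theta^\star\|+2\|(X^\top\xi)_S\|.$$
After $O(\log(2+\|y\|/\sigma))$ steps, we have an $s$-sparse $\hat\theta$ with $\|\hat\theta-\theta^\star\|^2=O(\sigma^2s\log d)$.

Write $\Delta:=\theta-\hat\theta$, and define
$$\mathrm{cost}(\theta):=\sum_{i:\Delta_i\ne0}\big\lceil\log d+\Delta_i^2/\sigma^2\big\rceil,\qquad \Omega:=\{\theta:\mathrm{cost}(\theta)\le B\}.$$
For a suitable $B=O(s\log d)$, we have $\mathbb P[\theta^\star\notin\Omega]\le\delta^2/2$. The set $\Omega$ depends only on the data, so this probability equals $\mathbb E\,\pi(\Omega^c\mid X,y)$. This passage from estimation to posterior concentration follows [JAD+21, KSTZ25]. By Markov's inequality, $\pi(\Omega^c\mid X,y)\le\delta/2$ with probability at least $1-\delta$.

The posterior is proportional to the product measure
$$\exp\Big(\frac{\langle X^\top(y-X\hat\theta),\Delta\rangle-\|\Delta\|^2/2}{\sigma^2}\Big)\pi(d\theta),$$
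reweighted by $\exp\big((\|\Delta\|^2-\|X\Delta\|^2)/2\sigma^2\big)$. On $\Omega$, the vector $\Delta$ is $O(s)$-sparse and $\|\Delta\|^2\le B\sigma^2$. So the weight lies in $[e^{-\epsilon B/2},e^{\epsilon B/2}]\subseteq[\frac12,2]$.

We can sample the product measure restricted to $\Omega$ by dynamic programming. For each coordinate, tabulate the mass of each cost value in $\{0,\dots,B\}$. Convolve the tables, sample the costs one at a time, and then sample each coordinate given its cost. Finally, $O(\log\frac1\delta)$ rounds of rejection sampling correct for the weight, up to total variation $\delta/2$. The bound on $n$ follows from Fact 2. ∎

## B Proof of Lemma 5

Standard rejection kernels [BBH18] turn one planted bit into a Gaussian shift of order $1/\sqrt{\log d}$. We get a shift of the same order when that bit is hidden among $\Theta(\log d)$ fair ones.

**Lemma 8.** *Let $R$ be odd. There is an efficient randomized map $\{\pm1\}^R\to\mathbb R$ with the following property, up to total variation $2e^{-R/2}$. It sends fair signs to $\mathcal N(0,1)$, and it sends fair signs with any one position fixed to $+1$ to $\mathcal N(\frac1{32\sqrt R},1)$.*

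*Proof.* Permute the signs at random, and let $s_j$ be the sum of the first $j$. The likelihood ratio of the first $j$ signs is $1+s_j/R$. So the next sign has conditional mean $1/(R+s_j)$ in the planted case, and $0$ in the fair case.

Let $\alpha:=1/(8R)$. Keep the next sign with probability $\kappa_j:=(R+s_j)/(4R)\le\frac12$. Otherwise replace it by an independent sign of mean $-\alpha/(1-\kappa_j)$. The new signs are i.i.d., with mean $+\alpha$ in the planted case and $-\alpha$ in the fair case.

Let $x$ be their sum. The law of $|x|$ is the same in both cases. Given $|x|$, the sign of $x$ has mean $\pm\tanh(\alpha'|x|)$, where $\alpha':=\operatorname{artanh}\alpha\ge\alpha$. Similarly, for $g\sim\mathcal N(\pm\eta_0,1)$ with $\eta_0:=\alpha\sqrt R/8$, the sign of $g$ given $|g|$ has mean $\pm\tanh(\eta_0|g|)$.

We compare the two magnitudes. Let $x_0$ be a sum of $R$ fair signs, coupled with $Z$ as in Fact 4. That fact, monotonicity and $|x_0|\ge1$ give $|x_0|\ge\frac{\sqrt R}4\min(|Z|,\sqrt R)$. By monotone likelihood ratios, $|x|$ stochastically dominates $|x_0|$, and $2|Z|$ dominates $|g|$.

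Draw $|g|$ from $|x|$ using their monotone coupling. Then $|g|\le8|x|/\sqrt R$, except with probability $\mathbb P[|Z|>\sqrt R]\le2e^{-R/2}$. Outside this exception, $\eta_0|g|\le\alpha'|x|$. Give $g$ the sign of $x$ with probability $\tanh(\eta_0|g|)/\tanh(\alpha'|x|)$, and a fair sign otherwise. Output $g+\eta_0$. ∎

*Proof of Lemma 5.* Enlarge each part from $bt/4$ to $bt$ vertices, using fair coins for all new edges. Following [BBH19], we also add loops. For each part, draw $F\sim1+\mathrm{Bin}(bt-1,\frac12)$. W.h.p. $F\ge bt/4$ in every part. Put loops on all the old vertices and on $F-bt/4$ new ones, and permute the part uniformly. In the planted case each clique vertex has a loop, and the other loops are independent fair coins, up to total variation $o(1)$. Let $G'$ be this graph without its loops, and cut each part into $b$ cells.

Two distinct cells span $R=t^2$ edge signs. Exactly one of them is fixed to $+1$ if both cells are in $S$, and none otherwise. For a cell paired with itself, use its $t$ loops and $R-t$ fresh signs, which have the same property. All these collections are independent given the clique.

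Apply Lemma 8 to each collection to get $X_{cc'}$ for $c\le c'$. The total error is at most $2N^2d^{-3}=o(1)$. With fresh $\mathcal N(0,1)$ variables $E_{cc'}$, set $A_{cc'}:=(X_{cc'}+E_{cc'})/\sqrt2$, and for $c<c'$ set $A_{c'c}:=(X_{cc'}-E_{cc'})/\sqrt2$. The entries of $A$ are independent with unit variance, and the claim holds with $\eta=1/(32\sqrt2\,t)$. ∎

## References

[BB20] M. Brennan, G. Bresler. Reducibility and statistical-computational gaps from secret leakage. COLT 2020.

[BBH18] M. Brennan, G. Bresler, W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. COLT 2018.

[BBH19] M. Brennan, G. Bresler, W. Huleihel. Universality of computational lower bounds for submatrix detection. COLT 2019.

[BD09] T. Blumensath, M. Davies. Iterative hard thresholding for compressed sensing. *Appl. Comput. Harmon. Anal.*, 2009.

[BDT24] R.-D. Buhai, J. Ding, S. Tiegel. Computational-statistical gaps for improper learning in sparse linear regression. COLT 2024.

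[BEH+22] A. Bandeira, A. El Alaoui, S. Hopkins, T. Schramm, A. Wein, I. Zadik. The Franz–Parisi criterion and computational trade-offs in high dimensional statistics. NeurIPS 2022.

[BH24] J. Bruna, J. Han. Provable posterior sampling with denoising oracles via tilted transport. NeurIPS 2024.

[BM89] J. Bretagnolle, P. Massart. Hungarian constructions from the nonasymptotic viewpoint. *Ann. Probab.*, 1989.

[BvH16] A. Bandeira, R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.*, 2016.

[CLTZ26] Z. Chen, J. Li, K. Tian, Y. Zhu. Separating oblivious and adaptive models of variable selection. arXiv:2602.16568.

[FR13] S. Foucart, H. Rauhut. *A Mathematical Introduction to Compressive Sensing.* Birkhäuser, 2013.

[GJP+24] S. Gupta, A. Jalal, A. Parulekar, E. Price, Z. Xun. Diffusion posterior sampling is computationally intractable. ICML 2024.

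[GVV24] A. Gupte, N. Vafa, V. Vaikuntanathan. Sparse linear regression and lattice problems. TCC 2024.

[GZ22] D. Gamarnik, I. Zadik. Sparse high-dimensional linear regression: estimating squared error and a phase transition. *Ann. Statist.*, 2022.

[JAD+21] A. Jalal, M. Arvinte, G. Daras, E. Price, A. Dimakis, J. Tamir. Robust compressed sensing MRI with deep generative priors. NeurIPS 2021.

[KKMR24] J. Kelner, F. Koehler, R. Meka, D. Rohatgi. Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. COLT 2024.

[KSTZ25] S. Kumar, P. Sarkar, K. Tian, Y. Zhu. Spike-and-slab posterior sampling in high dimensions. arXiv:2503.02798.

[KSTZ26] S. Kumar, P. Sarkar, K. Tian, Y. Zhu. High-magnetization sampling at low temperatures: Ising models and Bayesian sparse linear regression. arXiv:2609.08873.

[LXC26] I. Lee, X. Xu, Y. Chi. Diffusion models are provably efficient priors for sparse recovery. arXiv:2611.24602.

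[MB88] T. Mitchell, J. Beauchamp. Bayesian variable selection in linear regression. *J. Amer. Statist. Assoc.*, 1988.

[RXZ21] G. Reeves, J. Xu, I. Zadik. The all-or-nothing phenomenon in sparse linear regression. *Math. Stat. Learn.*, 2021.

[Tak24] K. Takeuchi. Generalized approximate message-passing for compressed sensing with sublinear sparsity. arXiv:2409.06320.

[YWJ16] Y. Yang, M. Wainwright, M. Jordan. On the computational complexity of high-dimensional Bayesian variable selection. *Ann. Statist.*, 2016.
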